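# Which Density Functionals Can Be Estimated Without Assumptions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergences, error exponents and the Bayes error are functionals of two densities that do not depend on the coordinates of the feature space. Some of them are known to have estimators that converge for every pair of densities. We determine all that do. In dimension at least two, a coordinate-free functional has such an estimator if and only if it depends only on the law of the class posterior and equals the limit of its values on finer and finer histograms. No continuity, convexity, measurability or integral form is assumed. A single statistic, the table of nearest neighbor label counts, estimates all of these functionals at once. For integral functionals, the criterion says that the integrand is continuous and obeys Jensen's inequality up to a constant. The Bernstein basis of Wisler, Berisha, Spanias and Hero reaches exactly this class, which contains every $f$-divergence. The density of the posterior, the margin exponent and the singular mass cannot be estimated by any method. We also determine which functionals admit distribution-free confidence bounds and which admit a rate of convergence.

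## I. Introduction

Graph-based estimators of information measures promise to work without a model for the data. Each has traditionally been tied to one quantity. For example, counting the edges of a minimal spanning tree that join different classes gives the $D_p$-divergence [2], [3].

Wisler, Berisha, Spanias and Hero [1] proposed one statistic for many quantities. They showed that the frequencies of label counts in $k$-point neighborhoods converge to the Bernstein moments of the class posterior $\eta$. Linear combinations of these frequencies therefore estimate $E[g(\eta)]$ for every continuous $g:[0,1]\to\mathbb R$, whatever the densities. They also claimed that the method covers all $f$-divergences, for which $g$ may be unbounded, and that it recovers the density of $\eta$.

This raises two questions. How far does estimation without assumptions reach? Could another method reach further than label counts?

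We answer both for all functionals that are unchanged by smooth changes of coordinates, in dimension $d\ge2$. It is classical that an $f$-divergence is the limit of its values on refining partitions [4]. We show that this property, together with dependence on the law of $\eta$ alone, is necessary and sufficient for a universally consistent estimator to exist. Whenever one exists, plugging a smoothed table of label counts into the functional gives another. The other classical property of divergences, the data processing inequality, then holds exactly when there are consistent distribution-free lower confidence bounds.

Section II fixes notation. Section III constructs the estimator, and Section IV states the characterization. Section V treats integral functionals and the density of the posterior. Section VI concerns confidence bounds and rates, and Section VII concerns more than two classes. Section VIII concludes. Proofs are in the appendices.

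### A. Related Work

Universal consistency has been proved for particular functionals. Examples are the $D_p$-divergence [2], [3], a finite Kullback–Leibler (KL) divergence [5], [6], the essential infimum of the likelihood ratio [7], and the class in [1]. General families are estimated, with rates, under smoothness or tail conditions in [8]–[10]. On the negative side, estimates of the Bayes error can converge arbitrarily slowly [11], and distribution-free confidence statements about the posterior are severely limited [12]. Hore and Barber [13] obtain two-sided bounds for a blurred total variation distance, which is not coordinate-free.

Le Cam and Schwartz [14] gave an abstract condition for the existence of consistent estimators, in terms of a uniform structure generated by all functions of finite samples. Related criteria for testing appear in [15], [16]. Our use of Baire category comes from this line of work. To our knowledge, it does not identify the estimable invariants of two densities or provide one estimator for all of them.

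The form of our question is borrowed from Ornstein and Weiss [17], who classified the estimable isomorphism invariants of ergodic processes. Invariant functionals that are assumed to be integrals were described in [18]. We also use three known ideas: erring deliberately on one side, as in Donoho [19]; hiding structure at fine scales, as in [11], [12]; and the "way below" relation of domain theory [20].

## II. Problem Setup

Fix known priors $p_0,p_1>0$ with $p_0+p_1=1$. A *pair* is $P=(f_0,f_1)$, where $f_0,f_1$ are probability densities on $\mathbb R^d$. We observe $N$ independent labeled points $(\mathbf x_i,y_i)$ with joint density $p_yf_y(\mathbf x)$, and write $P^N$ for the law of the sample. The pooled density and the posterior are

$$f=p_0f_0+p_1f_1,\qquad \eta=p_1f_1/f .$$

The *posterior law* $\mu_P$ is the distribution of $\eta(\mathbf x)$ when $\mathbf x\sim f$. The same definition applies to a pair of probability vectors. The possible posterior laws form the set $\mathcal M$ of probability measures on $[0,1]$ with mean $p_1$. We give $\mathcal M$ the weak topology.

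A functional $\Psi$ maps pairs into a separable metric space, such as $[-\infty,\infty]$.

- $\Psi$ is **coordinate-free** if $\Psi(T_\#P)=\Psi(P)$ for every smooth diffeomorphism $T$ of $\mathbb R^d$ that is the identity outside a bounded set. Here $T_\#P$ is the pair of class densities of $T(\mathbf x)$.
- $\Psi$ is **estimable** if there are statistics $\hat\Psi_N$, possibly randomized, such that $\hat\Psi_N\to\Psi(P)$ in probability for every pair $P$.

We write $\mu'\preceq\mu$ if there are random variables $S'\sim\mu'$ and $S\sim\mu$ with $E[S\mid S']=S'$. This is Blackwell's order: $\mu'$ is the posterior law after some processing of the features. If $V$ denotes variance, then

$$E(S-S')^2=V(\mu)-V(\mu').\tag{1}$$

The $D_p$-divergence of $P$ equals $V(\mu_P)/(p_0p_1)$.

Let $u_\mu(t)=\int(s-t)_+\,d\mu(s)$ for $t\in[0,1]$. Weak convergence in $\mathcal M$ is equivalent to uniform convergence of these functions. Also, $\mu'\preceq\mu$ if and only if $u_{\mu'}\le u_\mu$ [21], [22]. The least element is the point mass $\delta_{p_1}$, for which $u(t)=(p_1-t)_+$. Writing $u_P$ for $u_{\mu_P}$, we have

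$$u_P(t)=\int\big((1-t)p_1f_1-tp_0f_0\big)_+\,d\mathbf x.\tag{2}$$

Thus $u_P(t)$ is convex in $P$, and it is 1-Lipschitz for the distance $\|P-P'\|=\sum_yp_y\|f_y-f_y'\|_1$. In particular,

$$\mathcal F_\mu=\{P:\mu_P=\mu\}$$

is a complete metric space.

We use two results of Stone [23]; see also [24, Chs. 5, 6, 11].

**(S1)** If $k\to\infty$ and $k/N\to0$, the average label of the $k$ nearest neighbors of $\mathbf x_1$, minus $\eta(\mathbf x_1)$, tends to zero in mean square for every pair.

**(S2)** In a finite set of distinct points of $\mathbb R^d$, each point is among the $k$ nearest neighbors of at most $\gamma_dk$ others, where $\gamma_d\ge1$ depends only on $d$.

## III. A Graph-Theoretic Estimate of the Posterior Law

Let $R_i\in\{0,\dots,k-1\}$ count the class 1 labels among the $k-1$ nearest neighbors of $\mathbf x_i$, excluding $\mathbf x_i$ itself. Define

$$\rho^{y}_{r}=\frac1N\,\#\{i:\ y_i=y,\ R_i=r\}.$$

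The basis statistic of [1] is $\rho_{r,k,N}=\rho^0_r+\rho^1_{r-1}$. We keep the two terms apart because $R_i$ is independent of $y_i$ given $\mathbf x_i$. The count is therefore a processed version of the feature at every sample size.

Take $k=\lceil N^{1/10}\rceil$. Form the class-conditional frequencies and smooth them:

$$\hat\pi_y(r)=\frac{\rho_r^y}{\sum_{r'}\rho^y_{r'}},\qquad \tilde\pi_y(r)=\Big(1-\frac1k\Big)\hat\pi_y(r)+\frac1{k^2}.\tag{3}$$

If class $y$ is absent, let $\hat\pi_y$ be uniform. Define

$$\hat\mu_N=\begin{cases}\text{the posterior law of }(\tilde\pi_0,\tilde\pi_1)&\text{if }\|\hat\pi_0-\hat\pi_1\|_1>1/k,\\ \delta_{p_1}&\text{otherwise.}\end{cases}$$

The exponents are chosen to simplify the proofs. For each $N$, the estimate takes finitely many values, and each value is a finitely supported law on $(0,1)$.

Write $\mu'\ll\mu$ if $\mu'\preceq\mu''$ for all $\mu''$ in some neighborhood of $\mu$. This implies $\mu'\preceq\mu$.

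**Theorem 1.** *There are $c>0$ and $N_0$, depending only on $d$ and $p_1$, such that for every pair and every $N\ge N_0$,*

$$P^N(\hat\mu_N\ll\mu_P)\ge1-e^{-cN^{1/10}}.$$

*Moreover, $\hat\mu_N\to\mu_P$ almost surely.*

The estimate thus approaches the truth from below. This allows it to be used in discontinuous functionals.

## IV. Characterization of the Estimable Functionals

A function $\psi$ on $\mathcal M$ is **continuous from below** if $\psi(\mu_j)\to\psi(\mu)$ whenever $\mu_j\preceq\mu$ and $\mu_j\to\mu$. By (1), this means that processing which loses little $D_p$-divergence changes $\psi$ little.

Let $P^{[j]}$ be the histogram pair obtained by averaging $f_0$ and $f_1$ over the dyadic cubes of side $2^{-j}$. The following is our main result.

**Theorem 2.** *Let $d\ge2$ and let $\Psi$ be coordinate-free. The following are equivalent.*

*(a) $\Psi$ is estimable.*

*(b) $\Psi(P)=\psi(\mu_P)$ for some $\psi$ that is continuous from below.*

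*(c) $\Psi(P)=\psi(\mu_P)$ for some $\psi$, and $\Psi(P^{[j]})\to\Psi(P)$ for every pair.*

*(d) $\Psi(P)=\psi(\mu_P)$ for some $\psi$, and $\psi(\hat\mu_N)\to\Psi(P)$ almost surely for every pair.*

*For $d=1$, the same holds for functionals that are assumed to depend only on $\mu_P$.*

The exceptional null set in (d) is the same for all functionals. The qualification for $d=1$ is needed, as the Kolmogorov–Smirnov distance shows.

The proof at $\mu$ uses only laws below $\mu$. The theorem therefore also holds within any set of posterior laws that is closed downward, such as those with a bounded likelihood ratio or a finite KL divergence.

*Estimable functionals.* Every continuous $\psi$ satisfies (b). So does every nondecreasing, lower semicontinuous $\psi$ with values in $[-\infty,\infty]$. This covers the Bayes error, the Chernoff information and the Rényi divergences of all orders in $(0,\infty]$, whether finite or not.

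*Functionals that are not estimable.* By (d), an estimable $\psi$ is determined by its values on finitely supported laws on $(0,1)$. Each of the following is constant on those laws but not on $\mathcal M$, and so is not estimable:

- the singular mass $\int_{\{f_1=0\}}f_0$;
- the indicator that the KL divergence is finite;
- the margin exponent $\sup\{\kappa\ge0:\ \mu(0<|s-\tfrac12|\le t)=O(t^\kappa)\text{ as }t\to0\}$.

*A boundary case.* Let $L^*$ be the Bayes error and let $0<c<\min(p_0,p_1)$. The indicator of $L^*<c$ is nondecreasing and lower semicontinuous, so it is estimable. The indicator of $L^*\le c$ is not estimable. To see this, take $\mu$ with Bayes error $c$ and use $\mu_j=(1-1/j)\mu+\delta_{p_1}/j$ in (b).

## V. Divergence Estimation

### A. Integral Functionals

The functionals studied in [1] have the form

$$G(P)=\int g(\eta(\mathbf x))f(\mathbf x)\,d\mathbf x=\int g\,d\mu_P.$$

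Let $g:[0,1]\to(-\infty,\infty]$ be Borel, bounded below, and finite on $(0,1)$. After adding a constant, we may assume $g\ge1$.

**Theorem 3.** *In every dimension, the following are equivalent.*

*(a) $G$ is estimable.*

*(b) $g$ is continuous as a map into $[1,\infty]$, and there is $C<\infty$ such that every probability measure $\lambda$ on $[0,1]$ satisfies*

$$g\Big(\int s\,d\lambda(s)\Big)\le C\int g\,d\lambda .\tag{4}$$

*(c) There are real weights $w_{r,k}$ such that, for every pair,*

$$\sum_{r=0}^kw_{r,k}\,\rho_{r,k,N}\to G(P)$$

*in probability whenever $k\to\infty$ and $k/N\to0$.*

One may take $w_{r,k}=\min\{g(r/k),M_k\}$, where $M_k\to\infty$ slowly enough, at a speed that depends only on $g$.

Among these integral functionals, linear combinations of the basis of [1] therefore estimate everything that can be estimated. For an $f$-divergence, $g$ is convex and is defined at the endpoints by its limits, so (4) holds with $C=1$. This proves the claim in [1] about all $f$-divergences, including the KL and $\chi^2$ divergences, without tail conditions.

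### B. The Density of the Posterior

Theorem 3 of [1] asserts that $k\rho_{r,k,N}$ converges to the density of $\eta$ at $t^*$ when $k\to\infty$, $k/N\to0$ and $r/k\to t^*$. Without further assumptions, this fails for every prescribed choice of $k$ and $r$. No other estimator can repair it.

**Theorem 4.** *Fix $t^*\in(0,1)$. No estimator of the density of $\mu_P$ at $t^*$ is consistent for all pairs whose posterior law has an infinitely differentiable density.*

## VI. Finite Sample Considerations

Consistency says nothing about a given sample size. The next theorem determines when more is possible. Call statistics $L_N$ *consistent lower confidence bounds* at level $1-\alpha$ if, for every pair, $P^N(L_N\le\Psi(P))\ge1-\alpha$ for all $N$ and $L_N\to\Psi(P)$ in probability.

**Theorem 5.** *Let $\Psi(P)=\psi(\mu_P)$ be estimable.*

*(i) Suppose $\Psi$ takes values in $[-\infty,\infty]$, and let $0<\alpha<1$. Consistent lower confidence bounds exist if and only if $\psi$ obeys the data processing inequality, that is, $\mu'\preceq\mu$ implies $\psi(\mu')\le\psi(\mu)$.*

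*(ii) Suppose that, for one positive sequence $a_N\to0$, some estimator has error $O_P(a_N)$ at every pair, with constants that may depend on the pair. Then, for every pair, almost surely $\psi(\hat\mu_N)=\Psi(P)$ for all large $N$. In particular, $\Psi$ takes only countably many values.*

Applying (i) to $\Psi$ and $-\Psi$ shows that only constants have consistent two-sided confidence bounds. Part (ii) extends the slow convergence known for the Bayes error [11] to every such functional with uncountable range.

## VII. More Than Two Classes

For $K$ densities, the posterior is a vector in the probability simplex. The definitions of $\mu_P$, $\preceq$ and $\ll$ are unchanged.

**Theorem 6.** *Theorem 2 holds for functionals defined on $K$-tuples of linearly independent densities, with $\hat\mu_N$ computed from the vector of neighbor counts.*

Linear independence cannot be dropped when $K\ge3$. Choose a non-Borel set $E\subset[0,1]$. Let $\Psi=1$ if $f_0\ne f_1$ and $f_2=\theta f_0+(1-\theta)f_1$ for some $\theta\in E$, and let $\Psi=0$ otherwise.

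This functional depends only on $\mu_P$. It satisfies (c), because the linear relations among the histograms eventually coincide with those among the densities. But the expectation of a bounded statistic is continuous in $\theta$, so a consistent estimator would make $E$ a Borel set.

## VIII. Conclusion

For $d\ge2$, a coordinate-free functional of two densities can be estimated without assumptions exactly when it is a function of the posterior law that is continuous from below. Nearest neighbor label counts estimate every such functional. Lower confidence bounds require data processing in addition, and a universal rate exists only when the value can eventually be identified exactly.

Two classifications remain open. One concerns three or more densities that may be linearly dependent. The other concerns measures of dependence that are invariant under separate changes of coordinates in each variable.

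## Appendix A: Proof of Theorem 1

Write $\mu=\mu_P$. All implied constants depend only on $d$ and $p_1$, and $N$ is large in terms of these.

*The population table.* Let $\pi_y(r)=\Pr(R_1=r\mid y_1=y)$, so that $E\rho_r^y=p_y\pi_y(r)$. Since $y_1$ and $R_1$ are independent given $\mathbf x_1$, the posterior law $\mu_\pi$ of $(\pi_0,\pi_1)$ is the law of $E[\eta(\mathbf x_1)\mid R_1]$. Hence $\mu_\pi\preceq\mu$. By (S1),

$$E\big(\eta(\mathbf x_1)-E[\eta(\mathbf x_1)\mid R_1]\big)^2\le E\Big(\eta(\mathbf x_1)-\frac{R_1}{k-1}\Big)^2\to0,$$

so $\mu_\pi\to\mu$.

*Concentration.* Ties have probability zero. By (S2), replacing one labeled point by an independent copy almost surely changes $(y_i,R_i)$ for at most $3\gamma_dk$ indices. Azuma's inequality gives

$$\Pr\big(|\rho_r^y-E\rho_r^y|>k^{-7/2}\big)\le2\exp\Big(-\frac{N}{18\gamma_d^2k^9}\Big).$$

The class frequencies obey the same bound. Hence, with probability at least $1-e^{-cN^{1/10}}$,

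$$\max_{y,r}|\hat\pi_y(r)-\pi_y(r)|=O(k^{-7/2}).\tag{5}$$

Assume (5) from now on.

*Convergence.* The pair $\tilde\pi$ is within $O(1/k)$ of $\pi$. If $\|\hat\pi_0-\hat\pi_1\|_1\le1/k$, so is the pair $(\hat\pi_0,\hat\pi_0)$, whose posterior law is $\delta_{p_1}$. In either case, (2) gives $\|u_{\hat\mu_N}-u_\pi\|_\infty=O(1/k)$. The Borel–Cantelli lemma now gives $\hat\mu_N\to\mu$ almost surely.

*Order.* We always have $\delta_{p_1}\ll\mu$, so suppose that $\|\hat\pi_0-\hat\pi_1\|_1>1/k$. By (2) and (5),

$$h:=u_\mu(p_1)\ge u_\pi(p_1)=\frac{p_0p_1}{2}\|\pi_0-\pi_1\|_1\ge\frac{p_0p_1}{4k}.$$

Let $[a,b]$ be the convex hull of the support of $\mu$. Then $a\le p_1-h$ and $b\ge p_1+h$, and $u_\mu(t)>(p_1-t)_+$ on $(a,b)$.

Rewrite (3) as

$$\tilde\pi_y=\Big(1-\frac1k\Big)\pi_y+\frac1k\sigma_y,\qquad \sigma_y=\frac1k+(k-1)(\hat\pi_y-\pi_y).\tag{6}$$

Each $\sigma_y$ sums to one, and $k\sigma_y(r)=1+O(k^{-3/2})$. Thus $\sigma$ is a pair of positive probability vectors. Its posterior values lie within some $\zeta=O(k^{-3/2})$ of $p_1$, and $3\zeta<h$.

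If $|t-p_1|\le\zeta$, then $u_\sigma(t)\le2\zeta<h-\zeta\le u_\mu(t)$. For all other $t$, we have $u_\sigma(t)=(p_1-t)_+$. So $u_\sigma<u_\mu$ on $(a,b)$, and convexity in (2) yields

$$u_{\hat\mu_N}\le\Big(1-\frac1k\Big)u_\pi+\frac1ku_\sigma<u_\mu\quad\text{on }(a,b).$$

By (6), each atom of $\hat\mu_N$ is a weighted average of a point of $[a,b]$ and a posterior value of $\sigma$, with positive weight on the latter. The atoms therefore lie in a compact interval $I\subset(a,b)$.

On $I$, the difference $u_\mu-u_{\hat\mu_N}$ has a positive minimum. Hence $u_{\hat\mu_N}\le u_{\mu''}$ on $I$ for all $\mu''$ near $\mu$. Off $I$, we have $u_{\hat\mu_N}(t)=(p_1-t)_+\le u_{\mu''}(t)$. Thus $\hat\mu_N\ll\mu$. ∎

## Appendix B: Proof of Theorem 2

We need four lemmas. The first says that pairs with the same posterior law are almost related by a change of coordinates.

**Lemma 1.** *Let $d\ge2$ and $P\in\mathcal F_\mu$. The pairs $T_\#P$, with $T$ as in Section II, are dense in $\mathcal F_\mu$.*

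*Proof.* A diffeomorphism preserves posterior laws and the distance between pairs. Fix $P'\in\mathcal F_\mu$ and $\varepsilon>0$.

Choose pairs $Q,Q'$ within $\varepsilon$ of $P,P'$, each constant on finitely many nonoverlapping axis-parallel boxes and zero elsewhere. By (2), we may also require that $\mu_Q$ and $\mu_{Q'}$ have Wasserstein distance less than $\varepsilon$.

Let the boxes of $Q$ have pooled masses $m_i$ and posteriors $s_i$, and define $m_j',s_j'$ similarly for $Q'$. There is a coupling $(m_{ij})$ of these masses with $\sum m_{ij}|s_i-s_j'|<\varepsilon$.

Cut box $i$ of $Q$ into slabs $B_{ij}$ of masses $m_{ij}$, omitting zero masses. Cut box $j$ of $Q'$ into slabs $B_{ij}'$ in the same way. Shrink every slab slightly, keeping its mass and posterior, so that each family consists of disjoint closed boxes. This can be done while changing each of $Q,Q'$ by less than $\varepsilon$.

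There is an admissible $T$ that maps every $B_{ij}$ affinely onto $B'_{ij}$. It is built in three steps.

1. Contract the boxes about their centers to sufficiently small cubes.
2. Translate the cubes one at a time to the target centers, avoiding the other cubes and using temporary positions if necessary. This is possible because $\mathbb R^d$ minus a finite set is path connected.
3. Expand the cubes to the target boxes.

Each motion is the flow of a time-dependent affine vector field, multiplied by a smooth compactly supported cutoff that equals one near the moving box and zero near the others.

Then $\|T_\#Q-Q'\|=2\sum m_{ij}|s_i-s_j'|<2\varepsilon$, so $\|T_\#P-P'\|<6\varepsilon$. ∎

The second lemma hides the information that separates $\mu$ from a smaller law.

**Lemma 2.** *Let $P\in\mathcal F_\mu$, $\mu'\preceq\mu$ and $\varepsilon>0$. There are $P'\in\mathcal F_{\mu'}$ and $P_1,P_2,\ldots\in\mathcal F_\mu$ such that*

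$$\|P_j-P\|\le2\varepsilon+4\sqrt{V(\mu)-V(\mu')}\quad\text{for all }j,$$

*and $P_j^N(A)\to P'^N(A)$ as $j\to\infty$, for every $N$ and every event $A$.*

*Proof.* Let $\nu$ be the pooled distribution of $P$. Take $(S',S)$ as in the definition of $\preceq$, and let $U_1,U_2,\ldots$ be independent uniform variables that are independent of $(S',S)$.

Partition $[0,1]$ into finitely many intervals $I$ of length at most $\varepsilon$. A nonatomic Borel probability measure on $\mathbb R^d$ can be mapped measurably onto any law on a Polish space. Whenever $\mu(I)>0$, map the normalized restriction of $\nu$ to $\{\eta\in I\}$ onto the conditional law of $(S',S,U_1,U_2,\ldots)$ given $S\in I$. This realizes all these variables on $(\mathbb R^d,\nu)$, with $|S-\eta|\le\varepsilon$.

Choose a measurable $H$ such that $H(s,U_1)$ has the conditional law of $S$ given $S'=s$. Put $\eta_j=H(S',U_j)$, so that $(S',\eta_j)$ has the law of $(S',S)$. Let $P'$ and $P_j$ have pooled distribution $\nu$ and posteriors $S'$ and $\eta_j$. These posteriors have mean $p_1$, so they define pairs.

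Since $\|P_j-P\|=2\int|\eta_j-\eta|\,d\nu$, the distance bound follows from (1) and the triangle inequality.

The functions $\eta_j-S'$ are conditionally independent and centered given $S'$. They are therefore orthogonal and bounded in $L^2(\nu)$, and so tend weakly to zero. For fixed labels, the density of $P_j^N$ with respect to $\nu^N$ is a product of factors $\eta_j(\mathbf x_i)$ or $1-\eta_j(\mathbf x_i)$. Its integral against a product function converges to the corresponding integral for $P'$. These densities are bounded by one, and product functions span a dense subspace of $L^2(\nu^N)$. Convergence therefore holds against every bounded function. This also covers events that involve auxiliary randomness. ∎

**Lemma 3.** *For $m,N\ge1$, let $A_{m,N}$ be an event for samples of size $N$. Call $P$ $m$-good if $\liminf_NP^N(A_{m,N})\ge1/2$. Suppose that each $P\in\mathcal F_\mu$ has an $m$ with $P^N(A_{m,N})\to1$. Then there are $m$ and $v>0$ such that:*

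*(i) all pairs in some nonempty open subset of $\mathcal F_\mu$ are $m$-good;*

*(ii) $\mathcal F_{\mu'}$ contains an $m$-good pair whenever $\mu'\preceq\mu$ and $V(\mu)-V(\mu')<v$.*

*Proof.* The sets

$$C_{m,n}=\{P\in\mathcal F_\mu:\ P^N(A_{m,N})\ge1/2\text{ for all }N\ge n\}$$

are closed and cover the complete space $\mathcal F_\mu$. By Baire's theorem, one of them contains a ball, say with center $P$ and radius $r$. This gives (i).

Choose $\varepsilon,v>0$ with $2\varepsilon+4\sqrt v<r$. For $\mu'$ as in (ii), the pairs $P_j$ of Lemma 2 lie in $C_{m,n}$. Letting $j\to\infty$ gives $P'^N(A_{m,N})\ge1/2$ for every $N\ge n$. ∎

The last lemma realizes increasing chains of laws by histograms.

**Lemma 4.** *Let $\mu_1\preceq\mu_2\preceq\cdots$ be finitely supported laws converging to $\mu$. There are $P\in\mathcal F_\mu$ and integers $n_1<n_2<\cdots$ such that $P^{[n_j]}$ has posterior law $\mu_j$.*

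*Proof.* Put $\mu_0=\delta_{p_1}$, and let $K_j(s,s')$ be the transition probabilities of a martingale coupling of $\mu_j$ and $\mu_{j+1}$. We construct a density $\varphi_j$ and a function $s_j$ on $[0,1)^d$. Both are constant on dyadic cubes of side $2^{-n_j}$, and $s_j$ has law $\mu_j$ under $\varphi_j$. Start with $n_0=0$, $\varphi_0=1$ and $s_0=p_1$.

Take $n_{j+1}>n_j$ sufficiently large. In each cube on which $s_j=s$, assign to the subcubes the values $s'$ with $K_j(s,s')>0$, in proportions $\theta(s,s')$ satisfying

$$\Big|\frac{K_j(s,s')}{\theta(s,s')}-1\Big|\le2^{-j-1}.$$

On a subcube assigned $s'$, set $s_{j+1}=s'$ and $\varphi_{j+1}=\varphi_jK_j(s,s')/\theta(s,s')$. Then $s_{j+1}$ has law $\mu_{j+1}$ under $\varphi_{j+1}$.

On every old cube, the integrals of $\varphi_j$ and $s_j\varphi_j$ are preserved. Also, $\varphi_j\le\prod_{i\ge0}(1+2^{-i-1})<\infty$. Thus $(1-s_j)\varphi_j/p_0$ and $s_j\varphi_j/p_1$ are bounded martingales for Lebesgue measure. They converge in $L^1$ to a pair $P$, and they are its histograms at level $n_j$. By (2), $\mu_P=\lim_j\mu_j=\mu$. ∎

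We can now prove the theorem.

**(a) implies (b).** Fix $\mu$ and $\varepsilon>0$, and let $(z_m)$ be dense in the target space. Apply Lemma 3 with

$$A_{m,N}=\{\operatorname{dist}(\hat\Psi_N,z_m)\le\varepsilon\}.$$

Its hypothesis holds by consistency. Consistency also implies that every $m$-good pair satisfies $\operatorname{dist}(\Psi(P),z_m)\le\varepsilon$.

By Lemma 3(i), Lemma 1 and invariance, this inequality holds on all of $\mathcal F_\mu$. Since $\varepsilon$ and $\mu$ are arbitrary, $\Psi$ is constant on each $\mathcal F_\mu$. Call this constant $\psi(\mu)$. This is the only step that needs $d\ge2$.

Lemma 3(ii) now gives $\operatorname{dist}(\psi(\mu'),\psi(\mu))\le2\varepsilon$ whenever $\mu'\preceq\mu$ and $V(\mu)-V(\mu')<v$. Since $V$ is continuous, $\psi$ is continuous from below.

**(b) implies (c).** The posterior of $P^{[j]}$ is the conditional expectation of $\eta$ given the cube, so $\mu_{P^{[j]}}\preceq\mu_P$. Histograms converge in $L^1$, so $\mu_{P^{[j]}}\to\mu_P$.

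**(c) implies (d).** By Theorem 1 and the Borel–Cantelli lemma, almost surely $\hat\mu_N\to\mu_P$ and $\hat\mu_N\ll\mu_P$ for all large $N$. Fix such an outcome.

By the definition of $\ll$, each late term of the sequence lies below all sufficiently later terms. Every subsequence therefore has a further subsequence that is increasing for $\preceq$. By Lemma 4 and (c), $\psi$ converges to $\psi(\mu_P)$ along this further subsequence. Hence it does so along the whole sequence.

**(d) implies (a).** The statistic $\psi(\hat\mu_N)$ is measurable, because $\hat\mu_N$ takes finitely many values. ∎

## Appendix C: Proof of Theorem 3

Write $G(\mu)=\int g\,d\mu$. Clearly (c) implies (a).

**(a) implies (b).** By Theorem 2, $G$ is continuous from below.

Let $t_j\to t$ with $t_j>t$. The case $t_j<t$ is symmetric. Choose a finitely supported $\mu\in\mathcal M$ with an atom of mass $w$ at $t$, an atom at some $b\in(t,1)$, and all remaining atoms in $(0,1)$. For large $j$, merge the atom at $t$ with a mass $e_j\to0$ taken from $b$, so that their mean is $t_j$. The resulting laws satisfy $\mu_j\preceq\mu$ and $\mu_j\to\mu$. Therefore

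$$(w+e_j)g(t_j)-e_jg(b)\to wg(t).$$

It follows that $g(t_j)\to g(t)$, also when $g(t)=\infty$.

Suppose now that (4) fails for every $C$. Choose laws $\lambda_j$ with means $t_j$ such that $\int g\,d\lambda_j<2^{-j}g(t_j)$. Necessarily $t_j\in(0,1)$ and $g(t_j)>2^j$.

Fix $0<c<\min(p_0,p_1)$ and put $w_j=c/g(t_j)$. Since $\sum_jw_j\le c$, there is $t_0\in(0,1)$ such that

$$\mu=\sum_{j\ge1}w_j\lambda_j+\Big(1-\sum_{j\ge1}w_j\Big)\delta_{t_0}$$

has mean $p_1$. We have $G(\mu)<\infty$. Let $\mu_j$ be obtained by replacing the single term $w_j\lambda_j$ by $w_j\delta_{t_j}$. Then $\mu_j\preceq\mu$ and $\mu_j\to\mu$, but $G(\mu_j)-G(\mu)\to c$. This is a contradiction.

**(b) implies (c).** The function $g_M=\min(g,M)$ is bounded and uniformly continuous. For each $M$, therefore,

$$e_k(M)=\sup\big\{E|g_M(A)-g_M(B)|:\ E(A-B)^2\le1/k\big\}\to0,$$

where $A,B$ range over random variables in $[0,1]$. Choose $M_k\to\infty$ so slowly that $e_k(M_k)\to0$.

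Put $A_i=(y_i+R_i)/k$ and

$$\hat G_M=\sum_rg_M(r/k)\rho_{r,k,N}=\frac1N\sum_ig_M(A_i).$$

Our estimator is $\hat G_{M_k}$. For fixed $M$, (S1) and the law of large numbers give $\hat G_M\to\int g_M\,d\mu_P$ in mean. Eventually $\hat G_{M_k}\ge\hat G_M$. This settles the case $G(P)=\infty$.

Suppose $G(P)<\infty$. Let $\mathcal N$ index $\mathbf x_1$ and its $k-1$ nearest neighbors, and put $\bar\eta=k^{-1}\sum_{i\in\mathcal N}\eta(\mathbf x_i)$. The labels are independent given the features, so $E(A_1-\bar\eta)^2\le1/k$. For $M_k\ge M$,

$$\begin{aligned}E[\hat G_{M_k}-\hat G_M]&=E\big(g_{M_k}(A_1)-M\big)_+\\&\le e_k(M_k)+E\big(g(\bar\eta)-M\big)_+\\&\le e_k(M_k)+E\,\frac1k\sum_{i\in\mathcal N}\big(Cg(\eta(\mathbf x_i))-M\big)_+\\&\le e_k(M_k)+\gamma_d\int(Cg-M)_+\,d\mu_P.\end{aligned}$$

The third line uses (4) and convexity of the positive part. The fourth uses exchangeability and (S2), by which each point belongs to at most $\gamma_dk$ neighborhoods. Let $N\to\infty$ and then $M\to\infty$. ∎

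## Appendix D: Proof of Theorem 4

Choose $\mu\in\mathcal M$ with a smooth density $q$ such that $q(t^*)>0$. Let $\chi\ge0$ be smooth and compactly supported, with $\chi''(0)\ne0$ and $\|\chi''\|_\infty<q(t^*)$. For large $j$,

$$q_j(t)=q(t)-\chi''\big(j(t-t^*)\big)$$

is the smooth density of a law $\mu_j\in\mathcal M$. Integrating by parts gives

$$u_{\mu_j}(t)=u_\mu(t)-j^{-2}\chi\big(j(t-t^*)\big).$$

Thus $\mu_j\preceq\mu$ and $\mu_j\to\mu$.

Suppose $\hat q_N$ is a consistent estimator. Apply Lemma 3 to the single sequence of events $\{|\hat q_N-q(t^*)|\le|\chi''(0)|/2\}$. For large $j$, some pair in $\mathcal F_{\mu_j}$ is good. Consistency at that pair gives $|q_j(t^*)-q(t^*)|\le|\chi''(0)|/2$, which is false. ∎

## Appendix E: Proof of Theorem 5

(i) Suppose $\psi$ is nondecreasing. Set $L_N=\psi(\hat\mu_N)$ when $N\ge N_0$ and $e^{-cN^{1/10}}\le\alpha$. Otherwise set $L_N=\psi(\delta_{p_1})$. Theorem 1 gives coverage, and Theorem 2 gives consistency.

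Conversely, suppose the bounds exist, and let $\mu'\preceq\mu$. The pairs $P_j$ of Lemma 2 satisfy $P_j^N(L_N\le\psi(\mu))\ge1-\alpha$. The same inequality therefore holds under $P'$ for every $N$. Under $P'$, the bounds converge to $\psi(\mu')$. Hence $\psi(\mu')\le\psi(\mu)$.

(ii) Apply Lemma 3 to the events $\{\operatorname{dist}(\hat\Psi_N,\psi(\mu))\le\sqrt{a_N}\}$. By consistency, every good pair has $\Psi(P)=\psi(\mu)$. So $\psi(\mu')=\psi(\mu)$ for all $\mu'\preceq\mu$ with $V(\mu)-V(\mu')<v$. By Theorem 1, for every $P\in\mathcal F_\mu$, the estimate $\hat\mu_N$ almost surely satisfies these two conditions for all large $N$. Finally, the possible values of all the $\hat\mu_N$ form a countable set. ∎

## Appendix F: Proof of Theorem 6

Let $V$ be the trace of the covariance, so that (1) holds with squared Euclidean norms. If $\phi$ is Lipschitz on the simplex, then $w\mapsto\|w\|_1\phi(w/\|w\|_1)$ is Lipschitz on $\mathbb R_+^K$. Hence $P\mapsto\mu_P$ is Lipschitz from $L^1$ to the Wasserstein distance. This replaces the uses of (2) in Appendix B.

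Let $\mathbf S\sim\mu_P$. The densities are linearly independent exactly when $\Sigma=E[\mathbf S\mathbf S^\top]$ is invertible. This is an open condition on $\mu_P$, so fine histograms inherit it. Appendix B now applies with vector-valued posteriors. It remains to construct finite-valued, finitely supported estimates such that almost surely $\hat\mu_N\to\mu_P$ and eventually $\hat\mu_N\ll\mu_P$. We assign $\psi(\hat\mu_N)$ a fixed value when $\hat\mu_N$ is outside the domain of $\psi$.

Take $k=\lceil\log N\rceil+1$. Let $R_i$ be the vector of class counts among the $k-1$ neighbors, which has $J\le k^K$ possible values. Define $\pi_y$ and $\hat\pi_y$ as before, and let $\hat\mu_N$ be the posterior law of

$$\tilde\pi_y=\Big(1-\frac1k\Big)\hat\pi_y+\frac1{kJ}.$$

Put $\mathbf e_r=(p_y(\hat\pi_y(r)-\pi_y(r)))_y$, so that $\sum_r\mathbf e_r=0$. The concentration argument of Appendix A gives $\max_r\|\mathbf e_r\|=O(N^{-1/4})$ almost surely. Together with (S1), applied to each class, this yields $\hat\mu_N\to\mu_P$.

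Let $W_r(\mathbf s)$ be the conditional probability of $R_1=r$ given that the posterior at $\mathbf x_1$ is $\mathbf s$. Holding the observed table fixed, define

$$\tilde W_r=\Big(1-\frac1k\Big)\big(W_r(\mathbf S)+\mathbf S^\top\Sigma^{-1}\mathbf e_r\big)+\frac1{kJ}.$$

These weights sum to one, and $E[\tilde W_r\mathbf S]=(p_y\tilde\pi_y(r))_y$. For large $N$, each is at least $1/(2kJ)$.

Fix such an $N$. For $\mu''$ near $\mu_P$, couple $\mathbf S''\sim\mu''$ with $\mathbf S$ so that $E\|\mathbf S-\mathbf S''\|$ is small, and put $\Sigma''=E[\mathbf S''\mathbf S''^\top]$. Set

$$W_r''=E[\tilde W_r\mid\mathbf S'']+\mathbf S''^\top(\Sigma'')^{-1}E[\tilde W_r(\mathbf S-\mathbf S'')].$$

These weights are nonnegative when $\mu''$ is close enough to $\mu_P$. They sum to one, because $E\mathbf S=E\mathbf S''$. They also satisfy $E[W_r''\mathbf S'']=(p_y\tilde\pi_y(r))_y$.

Draw an index $r$ with conditional probabilities $W_r''$ given $\mathbf S''$. Then $E[\mathbf S''\mid r]$ has law $\hat\mu_N$, so $\hat\mu_N\preceq\mu''$. Thus $\hat\mu_N\ll\mu_P$. ∎
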